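# k-Median/Means with Outliers in Parallel: Polylogarithmic Depth and Near-Optimal Work

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study metric k-median/means with outliers, where at most $k$ facilities may be opened and at most $m$ clients discarded. Chen, Han, Xu, Xu and Zhang (COCOON'23) obtained the ratios $3+\varepsilon$ and $9+\varepsilon$ in $((m+k)/\varepsilon)^{O(k)}\cdot n^{O(1)}$ time. Jiang (2026) recently reached $9+\varepsilon$ for k-means in about $n^4$ sequential time. For every fixed $\varepsilon>0$, we give a randomized parallel $(3+\varepsilon)/(9+\varepsilon)$-approximation with $(k+m)\,n\cdot\mathrm{polylog}\,n$ work and $\mathrm{polylog}\,n$ depth, on a PRAM with unit-cost distance queries and arithmetic. Both $k$ and $m$ are arbitrary, and neither budget is violated. To our knowledge, no constant approximation with polynomial work and polylogarithmic depth was known for either problem. The work is optimal up to polylogarithmic factors when $k\ge 2$ and $k+m$ is at most a small constant fraction of $n$. The main new tools are a primal-dual process with exact payments that runs in few rounds, and a parallel way to interpolate between two of its solutions.

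**Keywords:** Approximation algorithm · Parallel algorithm · Clustering with outliers · Coreset

## 1 Introduction

In k-median/means, we open $k$ facilities and pay for each client its distance, or squared distance, to the nearest one. In general metrics the two problems are NP-hard to approximate below $1+2/e$ and $1+8/e$ [2,15]. A recent preprint reports a matching polynomial-time algorithm for k-median [25].

A few distant clients can dictate the whole solution. Charikar et al. [6] therefore allowed $m$ clients to be discarded, which gives k-median with outliers (k-MedO) and k-means with outliers (k-MeaO). Chen [7] found the first constant approximation for k-MedO that respects both budgets. Iterative LP rounding gives $6.994+\varepsilon$ for k-MedO [13] and $53.002+\varepsilon$ for k-MeaO [20]. Very recently, Jiang [18] gave a deterministic $(9+\varepsilon)$-approximation for k-MeaO in $2^{O(1/\varepsilon^3)}n^4\log n$ time.

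Another line of work allows fixed-parameter tractable (fpt) running times. Agrawal et al. [1] match the hardness thresholds in time exponential in $k$ and $m$. Goyal et al. [11] and Chen et al. [9] obtain $3+\varepsilon$ and $9+\varepsilon$ in $((m+k)/\varepsilon)^{O(k)}n^{O(1)}$ time. The algorithm of [9] builds a coreset, guesses one leader per cluster in it, and opens the facility nearest to each leader. The guesses are independent, so this algorithm parallelizes at once, but its work is exponential in $k$.

Coresets that tolerate outliers are now well developed [14,17], building on sampling methods for the ordinary problems [8,23]. They cannot have fewer than about $k+m$ points, so a slow algorithm remains slow on them when $m$ is large. The scalable algorithms in the literature instead open more facilities, discard more clients, or make assumptions on cluster sizes [12,19]. The usual parallel primal-dual method [5] also loses a factor $1+\varepsilon$ in its payments. Such a loss is dangerous here, because one missing facility or one additional client to serve can increase the cost without bound.

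**Our Contribution.** We show that the ratios of [9] need neither exponential work nor a long sequential computation. Theorem 2 gives a randomized $(3+\varepsilon)/(9+\varepsilon)$-approximation for k-MedO/k-MeaO, with exact budgets, in
$$2^{\mathrm{poly}(1/\varepsilon)}\,(k+m)\,n\cdot\mathrm{polylog}\,n\ \text{ work}\qquad\text{and}\qquad \mathrm{poly}(\log n,1/\varepsilon)\ \text{ depth}$$
on a PRAM with unit-cost distance queries and arithmetic. A sequential version is deterministic and takes $n^2\,\mathrm{polylog}\,n$ time for fixed $\varepsilon$. The novelty is in the depth and the work. We do not improve the ratio $9+\varepsilon$ of [18].

The closest earlier work is Jiang's [18], and our algorithm shares its overall plan. A primal-dual method [6,16] solves the problem up to a constant number of facilities. When those few facilities matter, the clients are partitioned into cells, and color coding [3] selects among the cells. We separate the two cases by a stability condition, as in [10,21]. Three ingredients are new.

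- In our primal-dual process, a client keeps bidding briefly after it stops. The process takes polylogarithmically many rounds and still yields fully paid facilities. Its sensitivity to the facility price is only quasi-polynomial, a bound in the spirit of the bucketing in [2], so binary search can replace parametric search.
- Known lossless interpolations between two primal-dual solutions change them one small step at a time [2,10,18]. We need only polylogarithmically many maximal independent set computations. One binary search fixes all but a few facilities, and those few are exchanged in batches.
- We replace the dynamic program over cells by independent Lagrangian problems and a merge of two of their solutions.

Section 2 presents the algorithm and its analysis. Section 3 lists some open questions.

## 2 A Coreset-Based Parallel Approximation

**Definition 1.** *(k-MedO/k-MeaO) An instance consists of clients $X$ and facilities $F$ in a metric space with distance $d$, and integers $1\le k\le|F|$ and $0\le m<|X|$. Let $z=1$ for k-MedO and $z=2$ for k-MeaO. Put $c(x,f)=d^z(x,f)$, $N=|X|-m$ and $n=|X|+|F|$. For $S\subseteq F$, let $cost_m(X,S)$ be the sum of the $N$ smallest values $c(x,S)$. The goal is to minimize it subject to $|S|\le k$.*

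We write $OPT_j$ for the optimum with at most $j$ facilities, with $OPT_0=\infty$. We fix $0<\varepsilon\le 1/100$ and prove the ratio $3^z+O(\varepsilon)$. The notation $\tilde O$ hides polynomials in $\log n$ and $1/\varepsilon$. Our model is a PRAM in which a distance query or a real arithmetic operation, including floor and square root, costs one unit.

Several clients may share a location. We store the $s$ distinct client locations with their multiplicities, and all counts and sums include multiplicities. A routine is *efficient* if it has $\tilde O(sn)$ work and $\tilde O(1)$ depth. Sorting, prefix sums, connected components [26] and maximal independent sets [22] are efficient on inputs of size $O(sn)$, the last with high probability.

### 2.1 The Coreset and the Algorithm

**Definition 2.** *(Coreset) A multiset $X'$ with $|X'|=|X|$ is a coreset if, for every $S$ with $1\le|S|\le k$ and for both $(Y,Y')=(X,X')$ and $(Y,Y')=(X',X)$,*
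$$cost_m(Y',S)\ \ge\ (1-2\varepsilon)\,cost_m(Y,S)-\varepsilon\, OPT_k,$$
*where $OPT_k$ refers to $X$.*

Similar coresets are known [17]. We give a construction, based on successive sampling [23], in order to bound its work and depth.

**Theorem 1.** *With high probability, a coreset with $4m+O(k\varepsilon^{-6}\log^4 n)$ locations can be computed in $\tilde O(kn)$ work and $\tilde O(1)$ depth.*

*Proof.* While the set $R$ of remaining clients has more than $4m$ elements, sample $\Theta(k\log n)$ of them uniformly and remove the $\lceil |R|/4\rceil$ clients closest to the sample. Let $\rho$ be the largest distance from a removed client to the sample. There are at most $h=O(\log n)$ rounds.

At least half of $R$ consists of optimal inliers within distance $r=(4OPT_k/|R|)^{1/z}$ of their optimal facility. Split these by facility. The parts smaller than $|R|/(4k)$ hold at most $|R|/4$ clients, and with high probability the sample hits every other part. Hence $\rho\le 2r$ and $|R|\rho^z\le 16\,OPT_k$.

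Put $\gamma=\varepsilon^3/(272h)$ and $\eta=\Theta(\gamma^2/(k\log n))$. In each round, group the removed clients by their nearest sample point. Cut each group into *blocks* of $\max\{1,\lfloor\eta|R|\rfloor\}$ clients, the last possibly smaller, and give each block $b$ the radius $\rho_b=\rho$. The clients left at the end form singleton blocks of radius 0. To form $X'$, replace each block, of size $w_b$, by $w_b$ copies of a uniformly random member. The size bound follows.

With $W=16h\,OPT_k$ we have $\sum_b w_b\rho_b^z\le W$, and $w_b\rho_b^z\le\eta W$ for non-singleton blocks. Fix $S$ and $\tau$. Let $D_b$ be the distance from block $b$ to $S$, and put
$$\Psi_Y=\sum_{x\in Y}\min\{c(x,S),\tau\}-m\tau,\qquad V=\sum_{b:\,D_b^z<\tau}w_bD_b^z .$$
The blocks contribute independently to $\Psi_{X'}$, whose mean is $\Psi_X$. A block's contribution is constant if it is a singleton or $D_b^z\ge\tau$. Otherwise its range is at most $w_b((D_b+2\rho_b)^z-D_b^z)$. The squared ranges therefore sum to at most $32\eta W(V+W)$. By Hoeffding's inequality and a union bound, with high probability
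$$|\Psi_X-\Psi_{X'}|\le\gamma(V+W)$$
for all $S$ and all $\tau$ of the form $(1-\varepsilon)c(x,f)$.

Let $\tau_0$ be the $N$-th smallest cost in $Y$, and take $\tau=(1-\varepsilon)\tau_0$. Then $\Psi_Y\ge(1-\varepsilon)cost_m(Y,S)$ and $\Psi_{Y'}\le cost_m(Y',S)$. Consider a block counted in $V$. If $D_b+2\rho_b<\tau_0^{1/z}$, its clients in $Y$ are among the $N$ cheapest. Otherwise $2\rho_b\ge\frac\varepsilon2\tau_0^{1/z}$, so $D_b\le4\rho_b/\varepsilon$. Thus $V\le cost_m(Y,S)+16W/\varepsilon^2$, and Definition 2 follows from the choice of $\gamma$. □

We also need a rough estimate of the optimum. Let $R_0$ be the least threshold such that, in the graph of client–facility pairs at distance at most $R_0$, at most $k$ components that contain facilities hold at least $N$ clients. Binary search over the distances finds $R_0$ efficiently. An optimal solution shows $R_0^z\le OPT_k$, and opening one facility per component shows $OPT_k\le n^3R_0^z$. If $R_0=0$, the latter solution has cost 0.

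**Algorithm 1.** Coreset-based parallel approximation

```
Require: Instance (X, F, d, k, m) and ε
  Replace X by the coreset of Theorem 1
  Compute R0; if R0 = 0, return the solution of cost 0
  for all U = 2^j · R0^z with 0 ≤ j ≤ 3 log2(n) + 2, in parallel:
      Discard the clients with c(x,F) > U, keeping N unchanged
      if k > 5, run Lemma 4 with k − 5 in place of k
      for all k' with max{1, k−4} ≤ k' ≤ k, run Lemma 7 with k' in place of k
  return the cheapest solution found
```

A run with a wrong guess is abandoned if one of its steps is impossible. In Sects. 2.2 and 2.3 we write $OPT=OPT_k$ and assume that $0<OPT\le U\le 2\,OPT$ and $c(x,F)\le U$ for every client.

### 2.2 A Solution with Five Extra Facilities

Let $\delta=\varepsilon^3/10^4$, and fix a *price* $\lambda\in[\varepsilon U/n,\,3U]$. Time $t$ rises from 0. Client $y$ bids $\min\{t,\beta_y\}$, where $\beta_y=(1+\delta)\sigma_y$ and the *stopping time* $\sigma_y$ is regarded as infinite until it occurs. Facility $f$ becomes *tight* at the first time $T_f$ at which
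$$\sum_y\big(\min\{t,\beta_y\}-c(y,f)\big)_+=\lambda ,$$
and $T_f=\infty$ if this never happens. The stopping times and the dual values are
$$\sigma_y=\min_f\max\{T_f,c(y,f)\},\qquad \alpha_y=\min\Big\{\beta_y,\ \min_f\big(\max\{T_f,c(y,f)\}+\varepsilon c(y,f)\big)\Big\}.$$
For $\delta=0$ this is the process of Jain and Vazirani [16].

We have $\sigma_y\le\alpha_y\le\beta_y$, $T_f\ge\lambda/n$ and $\sigma_y\le U+\lambda\le4U$. Put $\theta_j=(1+\delta)^j\varepsilon U/n^2$, and let $L=\tilde O(1)$ be the first index with $\theta_L>4U$.

**Lemma 1.** *(a) The process can be simulated efficiently.*

*(b) Every facility $f$ satisfies $\sum_y(\alpha_y-(1+\varepsilon)c(y,f))_+\le\lambda$.*

*(c) Changing the price by at most $\xi$, within its range, changes each $\sigma_y$ and $\alpha_y$ by at most $(2n+1)^L\xi$.*

*Proof.* (a) The bids up to time $\theta_{j+1}$ depend only on the stopping times below $\theta_j$. So $L+1$ rounds suffice. In each round, every facility finds whether and when it becomes tight by sorting the breakpoints of its sum.

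(b) Each term is at most $(\min\{T_f,\beta_y\}-c(y,f))_+$.

(c) Primes refer to the second price. Let $e_j$ be the largest $|\sigma_y-\sigma'_y|$ over clients with $\min\{\sigma_y,\sigma_y'\}<\theta_j$, so $e_0=0$. Put $E=2ne_j+\xi$. We claim that if $t=\max\{T_f,c(x,f)\}$ is at most $\min\{\beta_x,\theta_{j+1}\}$, then
$$\beta'_x\le t+E\quad\text{or}\quad T'_f\le t+E. \tag{1}$$
Every $y$ has $\min\{t,\beta_y'\}\ge\min\{t,\beta_y\}-2e_j$, because either $\sigma_y'<\theta_j$ or $\beta'_y\ge\theta_{j+1}\ge t$. Suppose $\beta_x'>t+E$. Then the primed contribution of $x$ to $f$ at time $t+E$ exceeds its unprimed contribution at time $t$ by $E$. So $f$ collects at least $\lambda-2ne_j+E\ge\lambda'$, which proves (1).

Either outcome of (1) gives $\sigma'_x\le t+E$. Taking $t=\sigma_x$ and using symmetry, we get $e_{j+1}\le2ne_j+\xi$. If $\alpha_x=\beta_x$, then $\alpha'_x\le\alpha_x+2e_L$. Otherwise $\alpha_x=t+\varepsilon c(x,f)$ for some $f$ with $t=\max\{T_f,c(x,f)\}\le\beta_x$, and (1) with $j=L$ gives $\alpha'_x\le\alpha_x+2ne_L+\xi$. □

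The *payers* of a tight facility $f$ are $P_f=\{y: c(y,f)<\min\{T_f,\beta_y\}\}$. They satisfy $\sigma_y\le T_f$. A tight facility may rely on bids that exceed the dual values, so we call it *paid* only if
$$\sum_{y\in P_f}\Big(\min\{\alpha_y,T_f\}-\tfrac13c(y,f)\Big)\ge\lambda .$$

**Lemma 2.** *Every client $x$ has a paid facility $f$ with $T_f\le\sigma_x$ and $d(x,f)\le(1+\varepsilon)\sigma_x^{1/z}$.*

*Proof.* The function $\phi(p)=\min_f\max\{T_f^{1/z},d(p,f)\}$ is 1-Lipschitz, and $\phi(y)^z=\sigma_y$ for clients.

Let $f$ be tight but not paid. For $y\in P_f$, put $h_y=\min\{T_f,\beta_y\}$ and $g_y=h_y-\min\{\alpha_y,T_f\}$. Then $0\le g_y\le\delta\sigma_y\le\delta h_y$ and $\sum_y(h_y-c(y,f))=\lambda$. Since $f$ is not paid, $\sum_y g_y>\frac23\sum_y c(y,f)$. It follows that
$$\sum_{y\in P_f}c(y,f)\le2\delta\lambda. \tag{2}$$
It also follows that some payer $y$ has $g_y>\frac23c(y,f)$, and thus $\alpha_y<h_y$. The facility $f'$ attaining $\alpha_y$ has $T_{f'}<T_f$ and $\varepsilon c(y,f')\le\delta\sigma_y$. Both $f$ and $f'$ are within $(\delta/\varepsilon)^{1/z}\phi(y)\le\varepsilon\phi(y)/100$ of $y$. Hence $d(f,f')\le\varepsilon\phi(f)/40$.

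Start from a facility $f_0$ attaining $\sigma_x$ and repeat the step $f\mapsto f'$. The tight times decrease, so the walk ends at a paid facility. Put $\phi_0=\phi(f_0)\le\sigma_x^{1/z}$. We show that the walk stays within $\varepsilon\phi_0/2$ of $f_0$. We may assume that $f_0$ is not paid.

Let $K=\{y\in P_{f_0}:c(y,f_0)\le4\delta h_y\}$. By (2), $\sum_{y\in K}h_y\ge\lambda/2$. Each $y\in K$ is within $\varepsilon\phi(y)/100$ of $f_0$, so $0.99\phi_0\le\phi(y)\le1.01\phi_0$. Thus $|K|\ge\lambda/(4\phi_0^z)$.

Suppose the walk gets farther than $\varepsilon\phi_0/4$ from $f_0$, and let $f_j$ be the first such facility. Then $d(f_0,f_j)\le\varepsilon\phi_0/2$, and every $y\in K$ has $\varepsilon\phi_0/5\le d(y,f_j)<\phi(y)$. The definition of $\sigma_y$ now forces $T_{f_j}\ge\sigma_y$, so $K\subseteq P_{f_j}$. The payers of $f_j$ therefore cost at least $\varepsilon^2\lambda/100>2\delta\lambda$. By (2), $f_j$ is paid, and the walk ends there. □

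For each client location $x$ we form a *star* $v$. It has a facility $f_v$ given by Lemma 2, radius $r_v=T_{f_v}^{1/z}$, payers $P_v=P_{f_v}$ and *level* $\sigma_x\ge r_v^z$. Its *territory* consists of $P_v$ and the clients at $x$. We list the stars by increasing level.

We use the lists of two prices $\lambda^1,\lambda^2$, possibly equal, that differ by at most $\xi=\zeta/(2n+1)^L$, where $\zeta=\delta\varepsilon U/n^2$. Superscripts indicate the price, and $\lambda=\min\{\lambda^1,\lambda^2\}$. By Lemma 1, the two sets of stopping times and dual values differ by at most $\zeta$.

Suppose stars $v,w$ with $r_v\le r_w$ share a payer $y$. Then $c(y,f_v)<r_v^z$ and $c(y,f_w)<(1+\delta)(r_v^z+\zeta)\le(1+\varepsilon)r_v^z$. Hence
$$P_v\cap P_w\neq\emptyset\ \Longrightarrow\ d(f_v,f_w)\le(2+\varepsilon)\min\{r_v,r_w\}. \tag{3}$$
We use three relations.

- Stars $v,w$ *conflict* if $d(f_v,f_w)\le(2+2\varepsilon)\min\{r_v,r_w\}$.
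- Star $v$ *dominates* $w$ if $d(f_v,f_w)\le(2+3\varepsilon)r_w$.
- A set of stars is *disjoint* if their payer sets are pairwise disjoint.

By (3), a conflict-free set is disjoint.

Let $\mathcal W(a,b)$ consist of the first $a$ stars of list 1 and the first $b$ stars of list 2, where a nonpositive index means none. Let $X(a,b)$ be the union of their territories. The pair $(a,b)$ is *critical* if $|X(a,b)|\ge N>|X(a-1,b-1)|$. Its *interior* is $\mathcal W=\mathcal W(a-1,b-1)$. The at most two other stars of $\mathcal W(a,b)$ form its *boundary*.

**Lemma 3.** *For a critical pair, there are a set $I$ of $N$ clients and values $0\le u_y\le2\sigma_y^1$ with the following properties.*

*(a) $\Delta:=\sum_{y\in I}u_y-\lambda k\le(1+2\varepsilon)OPT$.*

*(b) Every $v\in\mathcal W$ has $P_v\subseteq I$ and $\sum_{y\in P_v}u_y\ge\lambda$. Every disjoint $J\subseteq\mathcal W$ satisfies*
$$waste(J):=\sum_{y\in I\setminus\bigcup_{v\in J}P_v}u_y+\frac13\sum_{v\in J}\sum_{y\in P_v}c(y,f_v)\ \le\ \Delta+\lambda(k-|J|).$$

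*(c) If $J\subseteq\mathcal W$ is disjoint and $D\supseteq J$ dominates $\mathcal W$, then the facilities of $D$ and of the boundary serve $I$ at cost at most $(3+4\varepsilon)^z\,waste(J)$.*

*Proof.* Choose $I$ of size $N$ between $X(a-1,b-1)$ and $X(a,b)$. Let $\tau$ be the largest level in $\mathcal W(a,b)$, attained in list $i$. Put $u_y=\min\{\tau,\max\{\alpha^1_y,\alpha^2_y\}\}$.

(a) Every client with $\sigma^i_y<\tau$ lies in $I$, so $u_y=\tau$ outside $I$. Hence $\sum_Iu_y$ is at most the sum of $u$ over the optimal inliers. By Lemma 1(b), that sum is at most $(1+\varepsilon)OPT+\lambda^1k+n\zeta$. The bound follows since $n\zeta+k\xi\le\varepsilon\,OPT$.

(b) Each $v\in\mathcal W$ is paid and has $r_v^z\le\tau$. So $\sum_{y\in P_v}(u_y-c(y,f_v)/3)\ge\lambda$. Sum this over $J$.

(c) Let $y\in I$ lie in the territory of $v\in\mathcal W(a,b)$. If the star of $y$ in the same list belongs to $\mathcal W(a,b)$, take that star as $v$. Otherwise $y\in P_v$, and the stopping time of $y$ is at least the level of $v$. In both cases $r_v^z\le u_y$ and $d(y,f_v)\le(1+\varepsilon)u_y^{1/z}$. Since $v$ is dominated, $y$ can be served at cost $(3+4\varepsilon)^zu_y$. Serve each payer of a star in $J$ directly by that star. □

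**Lemma 4.** *With high probability, we can efficiently find at most $k+5$ facilities of cost at most $(3^z+O(\varepsilon))OPT$.*

*Proof.* We repeatedly use binary search on a sequence whose two ends have different outcomes. It returns two consecutive members with different outcomes, and needs no monotonicity.

*Step 1: fixing the prices and the inliers.* To evaluate a critical pair, compute a maximal conflict-free subset $J$ of its interior. The outcome is *small* if $|J|\le k$ and *large* otherwise. To evaluate a single price, use its critical pair of the form $(a,0)$.

The price $3U$ is small, because $waste(J)\ge0$. If the price $\varepsilon U/n$ is small, Lemma 3 with $D=J$ already gives the result. Otherwise, $\tilde O(1)$ steps of binary search give prices $\lambda^1,\lambda^2$ within $\xi$ of each other and with different outcomes.

Let $a(b)$ be the least $a\ge0$ with $|X(a,b)|\ge N$. Start from $(a(0),0)$. For $b=1,2,\dots$, list the pairs
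$$(a(b-1),b),\ (a(b-1)-1,b),\ \dots,\ (a(b),b),$$
and stop once $a(b)=0$. All these pairs are critical, and prefix sums compute them efficiently. The two ends are the pairs already evaluated for the two prices. Consecutive interiors differ by at most one star.

Binary search therefore gives a critical pair whose interior $\mathcal W$ contains

- a maximal conflict-free set $A$ with $|A|\le k$, and
- a conflict-free set $B$ with $|B|=k$.

Fix $I,u,\Delta$ for this pair. Note that $0\le waste(B)\le\Delta$. By Lemma 3, it suffices to find a disjoint set $J$ and a dominating set $D\supseteq J$ with
$$|D|\le k+3\quad\text{and}\quad\lambda(k-|J|)\le\varepsilon\Delta. \tag{4}$$

A *completion* of a set $K$ of stars is a maximal conflict-free set $R$ among the stars of $\mathcal W$ not dominated by $K$. Then $K\cup R$ dominates $\mathcal W$. By (3), $R$ is disjoint and shares no payer with $K$.

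*Step 2: shrinking the stars of $B$.* Put $\eta=\varepsilon/50$ and $\rho(p)=\min_{y}((\sigma^1_y)^{1/z}+d(p,y))$, where $y$ ranges over clients. The function $\rho$ is 1-Lipschitz and equals $(\sigma_y^1)^{1/z}$ on clients. Any payer of a star $v$ shows that $\rho(f_v)\le3r_v$.

Call $w\in\mathcal W$ a *twin* of $v$ if $d(f_v,f_w)\le\eta\rho(f_v)$. Replace each $v\in B$ by a twin $v^*$ of least radius, and call the result $B^*$.

We check that $B^*$ is a disjoint set of $k$ stars. Suppose $v_1^*$ and $v_2^*$ share a payer for $v_1\ne v_2$, and let $r$ be their smaller radius. Then $r\le\min\{r_{v_1},r_{v_2}\}$. By (3), $\rho$ is at most $6r$ at both $f_{v_1^*}$ and $f_{v_2^*}$, and so at most $7r$ at both $f_{v_1}$ and $f_{v_2}$. Hence $d(f_{v_1},f_{v_2})\le(2+\varepsilon+14\eta)r$. This makes $v_1$ and $v_2$ conflict, a contradiction.

*Step 3: fixing most stars at once.* We define a sequence of *seeds*, starting from $B^*$. Take the members of $A$ in turn. Add each one, as a separate copy if it is already present. Then delete, one at a time, the remaining members of $B^*$ that conflict with it. The last seed is $A$. The sequence is efficiently computable, since each deletion is determined by the first conflicting member of $A$. Every seed has two properties.

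- It becomes disjoint when its latest member from $A$, if any, is removed.
- Each star of $B^*$ belongs to it or conflicts with one of its members.

Call a seed *large* if, together with a computed completion, it has at least $k+2$ stars. The seed $A$ is not large. If $B^*$ is not large, then $B^*$ with its completion satisfies (4). Otherwise binary search gives consecutive seeds $K,K'$, with completions $R,R'$, such that only $K$ is large.

Let $C$ be $K\cap K'$ without its latest member from $A$, and let $Z=K'\setminus C$. Both $K$ and $K'$ have at most two stars outside $C$. So $C\cup R$ is disjoint and has at least $k$ stars. Also $C\cup R'$ is disjoint, and $C\cup R'\cup Z$ is a dominating set of at most $k+1$ stars.

The key point is that $R$ is small. With $\gamma=\eta^2/20$, we claim
$$\lambda|R|\le7\Delta/\gamma. \tag{5}$$
Let $w\in R$ and $y\in P_w$. Suppose that $y\in P_v$ for some $v\in B$, and that both $c(y,f_v)$ and $c(y,f_w)$ are below $\gamma u_y$. Then both facilities are within $\eta\rho(y)/3$ of $y$, so $w$ is a twin of $v$. Hence $r_{v^*}\le r_w$ and
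$$d(f_{v^*},f_w)\le2\eta\rho(f_v)\le8\eta r_w\le\varepsilon r_w.$$
Some member of $K$ is within $(2+2\varepsilon)r_{v^*}$ of $f_{v^*}$. That member dominates $w$, which contradicts $w\in R$.

So each payer $y$ of a star $w\in R$ is of one of three kinds: it pays no star of $B$, it pays some $v\in B$ with $c(y,f_v)\ge\gamma u_y$, or it has $c(y,f_w)\ge\gamma u_y$. Both $waste(B)$ and $waste(C\cup R)$ are at most $\Delta$. The three kinds thus have total $u$-value at most $\Delta$, $3\Delta/\gamma$ and $3\Delta/\gamma$. The payers of each star in $R$ have $u$-value at least $\lambda$, which proves (5).

*Step 4: exchanging the rest in batches.* This step is a batched form of the exchange in [18, Lemma 3.1]. Put $q=\lfloor\varepsilon\gamma|R|/14\rfloor+1$ and $k_0=k-2(q-1)$. By (5), $\lambda(k-k_0)\le\varepsilon\Delta$.

Let $A'=C\cup R'$. If $|A'|\ge k_0$, then $J=A'$ and $D=A'\cup Z$ satisfy (4). Otherwise choose $B'$ of size $k_0$ with $C\subseteq B'\subseteq C\cup R$. We maintain the following invariant: $A'$ and $B'$ are each disjoint and contain $C$, $|A'|<k_0=|B'|$, the set $A'\cup Z$ dominates $\mathcal W$, and $|Z|\le q+1$.

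While $|A'\setminus C|>q$, choose $V_A\subseteq A'\setminus C$ and $V_B\subseteq B'\setminus C$ of size $q$. Compute a completion $Y$ of $C\cup V_A\cup V_B$.

- If $|C|+q+|Y|\ge k_0$, add $V_A$ to $C$. Let $B'$ be the new $C$ together with enough stars of $Y$ to have size $k_0$.
- Otherwise add $V_B$ to $C$. Set $A'=C\cup Y$ and $Z=V_A$.

Both updates preserve the invariant and enlarge $C$ by $q$. Initially $|C|\ge k-|R|$, so there are at most $|R|/q\le14/(\varepsilon\gamma)$ iterations. At the end, take $J=B'$ and $D=B'\cup A'\cup Z$. Then $|D|\le k_0+2q+1=k+3$, and (4) holds.

All four steps together use $\tilde O(1)$ efficient routines. □

### 2.3 Stable Instances

An instance is *stable* if $OPT_{k-1}>(1+\varepsilon)OPT_k$. We first partition the clients into cells. This is a parallel version of the ball growing in [18], using the sampling scheme of Berger et al. [4]. Put $\mu=\varepsilon^{10}U$.

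**Lemma 5.** *With high probability, we can efficiently partition the clients into cells, each with a pivot $q\in F$. Every client $x$ and pivot $q$ receives a radius $t_x$ or $t_q$ that is a power of $1+\varepsilon$, and the following hold.*

*(a) If $x$ is in the cell of $q$, then $t_q\le t_x$ and $d(x,q)\le(1+\varepsilon)t_x$. The cell contains a core of at least $\mu/(2t_q^z)$ clients $y$ with $t_y=t_q$ and $d(y,q)\le t_q$.*

*(b) For every facility $f$ and power $t$ of $1+\varepsilon$, fewer than $\mu/t^z$ clients within distance $t$ of $f$ have $t_x>t$.*

*(c) Every client $x$ and pivot $q$ satisfy $t_x\le\max\{t_q,(1+\varepsilon)d(x,q)\}$.*

*(d) Core clients of different pivots $q,q'$ are more than $\frac\varepsilon2\max\{t_q,t_{q'}\}$ apart.*

*Proof.* Let $t$ run through the $\tilde O(1)$ powers of $1+\varepsilon$ from just below $(\mu/n)^{1/z}$ to just above $U^{1/z}$. Clients assigned and pivots created in this phase receive radius $t$.

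First, every unassigned client within $t$ of an existing pivot joins one. Next, call a facility a *candidate* while at least $\mu/t^z$ unassigned clients are within $t$ of it. The *degree* of an unassigned client is the number of candidates within $(1+\varepsilon)t$ of it. For $D=2^{\lceil\log_2n\rceil},\dots,2,1$, repeat the following $\Theta(\log n)$ times.

1. Activate each candidate independently with probability $1/(8D)$.
2. An unassigned client within $t$ of an active $f$ is *private* to $f$ if no other active facility is within $(1+\varepsilon)t$ of it.
3. An active $f$ becomes a pivot if at least half of the unassigned clients within $t$ of it are private. Those clients form its core.
4. Every unassigned client within $(1+\varepsilon)t$ of a new pivot joins one such pivot.

Suppose all degrees are at most $2D$, and let $x$ have degree at least $D$. With probability at least $3/32$, exactly one of its candidates is active. Given which one, each unassigned client within $t$ of that candidate fails to be private with probability at most $1/4$. By Markov's inequality, the candidate then becomes a pivot with probability at least $1/2$. So the repetitions bring all degrees below $D$ with high probability, and after $D=1$ no candidate remains. This gives (b). It also shows that the last phase assigns every client, since $c(x,F)\le U$ and $\mu\le U$.

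Properties (a) and (c) are immediate. For (d), let $q$ be created no later than $q'$, and let $y'$ be a core client of $q'$. If $t_q=t_{q'}$, then $d(y',q)>(1+\varepsilon)t_q$. Otherwise $d(y',q)>t_{q'}\ge(1+\varepsilon)t_q$. The core of $q$ lies within $t_q$ of $q$, so (d) follows. □

The next lemma is the counterpart of [18, Lemma 3.3] for our cells and our notion of stability. Put $g=\lceil65\varepsilon^{-12}\rceil$.

**Lemma 6.** *In a stable instance, there is an assignment of $N$ clients to at most $k$ facilities with cost at most $(3+7\varepsilon)^zOPT+10\varepsilon U\le10U$, in which the served clients lie in at most $k+g$ cells and each cell uses a single facility.*

*Proof.* Let $O=\{o_1,\dots,o_k\}$ be optimal, with inliers assigned to nearest facilities. Let the clusters be $C_i$, of sizes $n_1\le\dots\le n_k$ and costs $cost_i$. Stability gives $n_1\ge1$.

*Late clients.* Let $r_i$ be the least power of $1+\varepsilon$ such that at least $\mu/r_i^z$ clients are within $r_i$ of $o_i$. By (b) and (a), some pivot of radius at most $r_i$ is within $3r_i$ of $o_i$. By (c), every client has $t_x\le(1+\varepsilon)(d(x,o_i)+3r_i)$.

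Call $x\in C_i$ *late* if $t_x>(1+\varepsilon)^2d(x,o_i)$. A late client then has $d(x,o_i)<3r_i/\varepsilon$ and $t_x\le4r_i/\varepsilon$. Moreover,
$$\sum_{x\in C_i\text{ late}}t_x^z\le10\mu/\varepsilon^2. \tag{6}$$
Indeed, late clients with $t_x\le r_i$ lie within $r_i/(1+\varepsilon)$ of $o_i$, so they contribute at most $2\mu$ by the minimality of $r_i$. There are at most $4/\varepsilon^2$ larger values of $t_x$. Each contributes at most $2\mu$, by (b) applied to $t_x/(1+\varepsilon)$.

*Isolated clusters.* Call $C_i$ *isolated* if $i\ge2$ and $cost_i\le\varepsilon^6U$. At most $2\varepsilon^{-6}$ clusters are not isolated. For an isolated cluster, put $R_i=(\varepsilon^6U/n_i)^{1/z}$ and $\rho_i=36R_i/\varepsilon$. Half of $C_i$ is within $2R_i$ of $o_i$, so $r_i\le3R_i$. Also $n_i\rho_i^z\le\varepsilon U/500$. Stability has two consequences.

- We have $d(o_i,o_j)>2\rho_i$ for all $j\ne i$. Otherwise, closing $o_i$ and sending $C_i$ to $o_j$ would add at most $cost_i+2n_i(2\rho_i)^z<\varepsilon\,OPT$.
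- The balls of radius $\rho_i$ around the isolated $o_i$ contain fewer than $n_1$ outliers in total. Otherwise, we could close $o_1$ and serve $n_1$ of these outliers in place of $C_1$, adding at most $\varepsilon U/500$.

These balls are therefore disjoint, and the inliers in the ball around $o_i$ belong to $C_i$. Serving all clients in the balls from their centers costs at most $2U$.

*Home cells.* A cell is a *home cell* of an isolated $C_i$ if it contains a late client of $C_i$. Its pivot $q$ then has $t_q\le4r_i/\varepsilon$ and $d(q,o_i)\le8r_i/\varepsilon$. So its pivot and core lie within $\rho_i$ of $o_i$, and $o_i$ is the optimal facility nearest to $q$.

By (d), at most one cell has a core client within $\varepsilon t_q/4$ of $o_i$. The core of every other home cell of $C_i$ costs at least $\varepsilon^2\mu/32$ to serve from $o_i$. Hence there are at most $k+64\varepsilon^{-12}$ home cells.

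*The assignment.* Serve each cell from the optimal facility nearest to its pivot $q$. A client $y$ in the cell then costs at most
$$p_y=\big(d(q,O)+(1+\varepsilon)t_y\big)^z\le\big(d(y,O)+2(1+\varepsilon)t_y\big)^z .$$
Late clients of isolated clusters keep their optimal cost. Inliers that are not late have $p_y\le(3+7\varepsilon)^zc(y,O)$. The remaining inliers have $p_y\le10t_y^z$, which sums to at most $10\varepsilon U$ by (6).

Keep the inliers in the home cells. In the other cells, replace the inliers by the same number of clients with the smallest values $p_y$. Break ties by cell, and within a cell put the core first. The cost bound still holds. In this order each core is contiguous and precedes the rest of its cell. So all but one of the non-home cells used have their entire core selected. Each such core has $\sum p_y\ge\mu/2$. Thus at most $1+20U/\mu$ non-home cells are used, and the total is at most $k+g$. □

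**Lemma 7.** *In a stable instance, with high probability, we can find at most $k$ facilities of cost at most $(3^z+O(\varepsilon))OPT$ in $2^{\mathrm{poly}(1/\varepsilon)}\tilde O(sn)$ work and $\tilde O(1)$ depth.*

*Proof.* Take the assignment of Lemma 6 and group its cells by facility. Split groups, allowing a facility to be opened more than once, until there are $k$ groups or all groups are singletons. At most $2g$ cells lie in groups of size at least two. Call these cells *shared*.

Call a singleton *cheap* if it costs at most $\varepsilon U/g$. The shared cells and the other singletons number $p\le11g/\varepsilon$. Regard them as $p$ *slots*, divided into $h\le k$ groups. Give each slot a budget equal to its cost rounded up to a multiple of $\varepsilon^2U/g$. The rounding adds at most $11\varepsilon U$ in total.

We try all $2^{\mathrm{poly}(1/\varepsilon)}$ choices of $p$, the groups and the budgets in parallel. For each choice we try $\Theta(p^p\log n)$ random colorings of the cells with $p$ colors. With high probability, one coloring gives the cell of slot $j$ color $j$, for every $j$. Fix the correct choice and such a coloring. Add $k$ empty, uncolored cells.

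A *configuration* consists of the following.

- A cell of color $j$ for each slot $j$, and a facility for each group. The facility serves as many clients from each of its cells as the slot's budget allows.
- Exactly $k-h$ further cells, called its cheap cells. Each has its own facility, which serves some of its clients at cost at most $\varepsilon U/g$.

Our assignment yields a configuration that serves at least $N$ clients. Let $B^*$ be the total cost of its cheap cells.

*The Lagrangian problem.* For $\nu>0$, we maximize the number of served clients minus $\nu$ times the total cost of the cheap cells. Sorting and prefix sums give the best value $v_q$ of each cell as a cheap cell. They also give the number of clients that each facility can serve from each cell within each budget.

Sort the cells by decreasing $v_q$. Some optimal configuration takes as its cheap cells the first $k-h$ cells not used by slots. Guess the set $J$ of slots whose cells occur before the last of these, and let $\Pi$ be the first $k-h+|J|$ cells. Restrict the slots of $J$ to cells in $\Pi$, and the other slots to cells outside $\Pi$. The objective becomes $\sum_{q\in\Pi}v_q$ plus one term per slot, namely the number of clients it serves, less $v_q$ if its cell $q$ is in $\Pi$.

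The slots have different colors, so the groups are independent. For each group we try every facility and take the best cell for each slot. This solves the problem exactly within the stated bounds. Let $N_\nu$ and $B_\nu$ be the number served and the cheap cost of the result. Then
$$N_\nu-N\ge\nu(B_\nu-B^*). \tag{7}$$

Solve the problem for a geometric sequence of values $\nu$, with ratio $1+\varepsilon$, from $1/(20U)$ to at least $n/(\varepsilon U)$. Put $B=(1+\varepsilon)B^*+\varepsilon U$. By (7), the first value has $N_\nu\ge N-1/2$, hence $N_\nu\ge N$, and the last has $B_\nu\le B$. If the first value also has $B_\nu\le B$, its configuration is good enough.

Otherwise some consecutive values $\nu$ and $\nu'=(1+\varepsilon)\nu$ have $B_\nu>B\ge B_{\nu'}$. By (7), each of the two configurations serves at least $N+\nu(\tilde B-(1+\varepsilon)B^*)$ clients, where $\tilde B$ is its cheap cost. So their convex combination of cheap cost $B$ serves at least $N$ clients.

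*Merging.* Partition the cells into *units* of three types:

- one unit containing the at most $4g$ cells that fill a shared slot in either configuration;
- for each other slot, the at most two cells that fill it;
- each remaining cell by itself.

The colors make these units disjoint. Any unit can be switched from the first configuration to the second independently of the others. A switch changes the number of cheap cells by at most $4g$ for the first unit, and by at most one for any other. These changes sum to zero.

We can therefore bundle the units into *moves* that preserve the number of cheap cells. Combine the first unit with enough units of the opposite sign, pair up the other nonzero units, and leave the rest alone. Every set of moves gives a configuration. Each move involves at most $12g$ cells, so it changes the cheap cost by at most $12\varepsilon U$.

Choosing moves fractionally to serve at least $N$ clients at minimum cheap cost is a fractional knapsack problem, of value at most $B$. Sorting gives an optimal solution with at most one fractional move. Round that move in the direction that serves more clients. The resulting configuration serves at least $N$ clients with at most $k$ facilities. Its cost is at most the sum of the budgets plus $B+12\varepsilon U$, which is $(3^z+O(\varepsilon))OPT$.

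The algorithm does not know $B$. It merges all consecutive pairs and returns the cheapest facility set among all configurations computed. □

### 2.4 The Main Theorem

**Theorem 2.** *For every $\varepsilon>0$, there is a randomized $(3+\varepsilon)$-approximation for k-MedO and a randomized $(9+\varepsilon)$-approximation for k-MeaO in general metrics, opening at most $k$ facilities and discarding at most $m$ clients. They succeed with high probability. On a PRAM with unit-cost distance queries and arithmetic, they use $2^{\mathrm{poly}(1/\varepsilon)}(k+m)\,n\cdot\mathrm{polylog}\,n$ work and $\mathrm{poly}(\log n,1/\varepsilon)$ depth.*

*Proof.* Run Algorithm 1. The coreset has $s=\tilde O(k+m)$ locations, which gives the bounds on work and depth. By Definition 2, it suffices to prove the ratio $3^z+O(\varepsilon)$ on the coreset. We may assume $R_0>0$.

Suppose some $k'$ with $\max\{1,k-4\}\le k'\le k$ satisfies $OPT_{k'-1}>(1+\varepsilon)OPT_{k'}$, and take the largest one. Then $OPT_{k'}\le(1+\varepsilon)^4OPT_k$. One guess $U$ lies between $OPT_{k'}$ and $2\,OPT_{k'}$. Discarding the clients with $c(x,F)>U$ preserves $OPT_{k'}$ and cannot decrease $OPT_{k'-1}$. So Lemma 7 applies.

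If there is no such $k'$, then $k>5$, because $OPT_0=\infty$. In this case $OPT_{k-5}\le(1+\varepsilon)^5OPT_k$. For the right guess $U$, Lemma 4 with $k-5$ returns at most $k$ facilities of the required cost. Rescaling $\varepsilon$ completes the proof. □

**Corollary 1.** *The same ratios can be achieved by a deterministic sequential algorithm in $2^{\mathrm{poly}(1/\varepsilon)}n^2\,\mathrm{polylog}\,n$ time, with unit-cost distance queries and arithmetic.*

*Proof.* Omit the coreset and compute maximal independent sets greedily. In Lemma 5, scan the facilities once per phase and activate one candidate at a time. In Lemma 7, replace the random colorings by all relabelings of a perfect hash family. Such a family has size $2^{O(p)}\log n$, is constructible in time $2^{O(p)}n\log n$, and is injective on any given $p$ cells for at least one member [24]. □

**Remark.** For fixed $\varepsilon$, the work in Theorem 2 is optimal up to polylogarithmic factors when $k\ge2$ and $k+m$ is at most a small constant fraction of $n$. Any constant approximation needs $\Omega(kn)$ distance queries even without outliers [23], and adding $m$ remote clients preserves this.

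The hidden-pair example recalled in [12] gives $\Omega(mn)$. Take $m+1$ scattered clients and $n/2$ scattered facilities. Distribute the other clients over $k-1$ tiny sites, each with one facility and at least one client. All other distances are 1, except that one random scattered client is very close to one random scattered facility. Every constant approximation must open that facility, and finding it takes $\Omega(mn)$ queries.

## 3 Conclusion

The $(3+\varepsilon)/(9+\varepsilon)$ guarantee of the leader-based fpt algorithm for k-MedO/k-MeaO can be obtained, for fixed $\varepsilon$, with $(k+m)\,n\cdot\mathrm{polylog}\,n$ work and polylogarithmic depth. Exact budgets are therefore no obstacle to parallel clustering with outliers.

Three questions remain. The ratios are above the hardness thresholds $1+2/e$ and $1+8/e$, and it would be interesting to approach these in polylogarithmic depth. Our dependence on $\varepsilon$ is far too large for practice. Finally, the interpolation in Lemma 4 may be useful for parallel algorithms for constrained problems such as fair clustering.
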